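# RELAXED BALANCE OF RECURRENCE ORDERS AND EXACT COOLING EXPONENTS FOR SIMULATED ANNEALING UNDER RATE-LIMITED FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-state processes whose transition probabilities are comparable to powers of a vanishing parameter $\epsilon(t)$. The parameter may be chosen from the past of the process, and may be raised as well as lowered. It is subject to an *inertia of order* $a$: roughly, a change by more than a fixed factor takes $\epsilon^{-a}$ steps, unless it is a fall that is never reversed. We show that the order balance equations of Connors and Kumar then hold with one additional term.

Let $d^*>0$ be the depth of the problem relative to a reachable target set. For each $a\in(0,d^*)$ outside a finite set, we obtain explicit exponents $d^-(a)\le d^*\le d^+(a)$. Divergence of $\sum\epsilon(t)^d$ forces a visit to the target under all such schedules if and only if $d\ge d^+(a)$. Some such schedule reaches the target almost surely from every state, with $\sum\epsilon(t)^d$ below any prescribed positive bound, if and only if $d>d^-(a)$. Both exponents equal $d^*$ once $a$ exceeds the second largest depth. In that range, the classical criterion for simulated annealing extends to feedback and unbounded reheating.

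## 1 INTRODUCTION

Let $X$ be a finite set, and let *costs* $V_{ij}\in[0,\infty]$ be given for $i\ne j$. A state $x(t)\in X$ and a *schedule* $\epsilon(t)\in(0,1]$ are adapted to a filtration $\{\mathcal F_t\}$. For a constant $\Lambda$ and all $j\neq i$, they satisfy

$$\Lambda^{-1}\epsilon(t)^{V_{ij}}\le P(x(t+1)=j\mid\mathcal F_t)\le\Lambda\,\epsilon(t)^{V_{ij}}\qquad\text{on }\{x(t)=i\},\tag{1}$$

where $\epsilon^\infty:=0$. We fix a nonempty *target* $M\subsetneq X$ that can be reached from every state by transitions of finite cost.

When we construct schedules, an arbitrary family of transition matrices $p_{ij}(\epsilon)$ obeying these bounds is taken as given. A *rule* computes $\epsilon(t)$ from $x(0),\dots,x(t)$, and the next state is drawn from the corresponding matrix.

The main example is simulated annealing for a function $W$ on a connected graph with symmetric neighborhoods. There $V_{ij}=[W_j-W_i]^+$ for neighbors, $V_{ij}=\infty$ otherwise, and $M$ is the set of minimizers. Connors and Kumar [1, Theorem 4.6] proved that $M$ is hit almost surely from every initial state if and only if

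$$\sum_t\epsilon(t)^{d^*}=\infty,\tag{2}$$

where $d^*$ is the depth of the problem. Their schedule is deterministic, tends to zero, and is *almost monotone*: $\epsilon(s)\le K\epsilon(t)$ for all $s\ge t$.

We determine what becomes of (2) when a vanishing schedule may react to the search and may reheat. Almost monotonicity is required only over windows of length $\epsilon(t)^{-a}$, and a large fall within such a window must be final. Theorem 2.2 gives a *relaxed balance* across every cut. Theorem 3.4 uses it to remove all states of depth less than $a$.

Our main result is Theorem 4.7. For every cost matrix, and every $a\in(0,d^*)$ that is not the depth of a state, it gives the best exponent $d^+(a)$ in the sufficient condition and the best exponent $d^-(a)$ in the necessary condition. These exponents are exact for each individual problem. They coincide with $d^*$ when $a$ exceeds the second largest depth, and the theorem of [1] follows as a special case (Corollary 4.8). For smaller $a$ they can lie far from $d^*$ on both sides (Example 4.9).

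**Historical Background**

Simulated annealing is due to Kirkpatrick, Gelatt and Vecchi [2]. Hajek [3] found condition (2) for convergence in probability under nonincreasing schedules. Tsitsiklis [4] and Trouvé [5] treated general costs. Connors and Kumar introduced orders of recurrence in [1] and developed them in [6], and Borkar [7] defined them along sample paths.

The closest earlier work on general costs is that of Niemiro and Pokarowski [8], who described the recurrent classes and the tail $\sigma$-field. The absence of symmetry in (1) is therefore not new in itself. Continuous-time results were obtained by Chiang and Chow [9] and Miclo [10], and recent results on occupation measures by Benaïm, Bravo and Faure [11]. These works concern schedules fixed in advance.

Kolonko and Tran [12] let the temperature depend on the search and rise temporarily, and gave sufficient conditions for convergence. We know of no earlier determination of the exact exponents for feedback schedules with reheating.

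Several of our tools are borrowed. The pairing of entries with exits, and the use of a reflected process, come from [1]. The pathwise viewpoint is that of [7]. Recursion (6) is the exponent form of state reduction [13], and is related to the hierarchy of cycles in [14]. The traps of Definition 4.1 are analogous to end components of Markov decision processes [15].

## 2 RELAXED BALANCE EQUATIONS

Fix $a>0$ and $K>1$.

**Assumption B1.** *(Inertia of order $a$.) Almost surely, whenever $t\le s\le t+\epsilon(t)^{-a}$,*

$$\epsilon(s)\le K\epsilon(t),\tag{3a}$$

$$\text{either }\ \epsilon(s)\ge\epsilon(t)/K,\quad\text{or }\ \epsilon(r)\le K\epsilon(s)\ \text{ for all } r\ge s.\tag{3b}$$

**Assumption B2.** *Almost surely, $\epsilon(t)\to0$.*

A process or rule satisfying (1), B1 and B2 is called *admissible*. Assumption B1 becomes weaker as $a$ decreases, and an almost monotone schedule satisfies it for every $a$. It also holds whenever

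$$|\epsilon(t+1)^{-a}-\epsilon(t)^{-a}|\le\kappa:=1-K^{-a}\qquad\text{for all }t,\tag{4}$$

since $\epsilon^{-a}$ then changes over the window by a factor in $[1-\kappa,1+\kappa]\subseteq[K^{-a},K^a]$. Condition (4) permits infinitely many reheatings by unbounded factors.

We compare sums over $0\le t<n$ as sequences in $n$. Write $F\preceq G$ if $F\le C(1+G)$ for all $n$, where the finite constant $C$ may depend on the sample path. Write $F\asymp G$ if $F\preceq G\preceq F$. Such relations are asserted almost surely for each fixed choice of exponents. Each proof uses only finitely many choices.

Suppose $F'$ is obtained from $F$, or from part of $F$, by raising the exponents of $\epsilon(t)$ by fixed positive amounts. By B2, for every $\eta>0$ we have $F'\le\eta F+C_\eta$. Hence

$$F\preceq G+F'\quad\text{implies}\quad F\preceq G.$$

We then say that $F'$ is *absorbed*.

The first lemma is a standard form of Lévy's conditional Borel–Cantelli lemma; see [16].

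**Lemma 2.1.** *(Sums and their compensators.) Let $\xi_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable, and let $\hat\xi_t=E(\xi_t\mid\mathcal F_t)$. Then $\sum\xi_t\asymp\sum\hat\xi_t$.*

*Proof:* On $[0,1]$ we have $e^\xi\le1+2\xi$ and $e^{-\xi}\le1-\xi/2$. So $\exp\sum(\xi_t-2\hat\xi_t)$ and $\exp\sum(\hat\xi_t/2-\xi_t)$ are positive supermartingales, and are almost surely bounded. ∎

Let $\chi(t)$ be any sequence of zeros and ones. Call $t$ an *entry* if $(\chi(t),\chi(t+1))=(0,1)$, and an *exit* if this pair is $(1,0)$. Put

$$\mathrm{In}(c)=\sum_{\text{entries}}\epsilon(t)^c,\qquad \mathrm{Out}(c)=\sum_{\text{exits}}\epsilon(t)^c,\qquad \mathrm{Stay}(c)=\sum\epsilon(t)^c\chi(t).$$

**Theorem 2.2.** *(Relaxed balance.) Under B1, for every $c\ge0$,*

$$\mathrm{Out}(c)+\mathrm{Stay}(c+a)\asymp \mathrm{In}(c)+\mathrm{Stay}(c+a).\tag{5}$$

*Proof:* Pair each entry $r$ with the next exit $s$. At most one entry and one exit before time $n$ are unpaired, and each has weight at most 1. This settles $c=0$. Let $c>0$, fix a pair, and put $\sigma=\sum_{r<t\le s}\epsilon(t)^{c+a}$.

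If $r\le t\le s$ and $s-t\le\epsilon(s)^{-a}$, then $\epsilon(t)\ge\epsilon(s)/K$. This is trivial when $\epsilon(t)\ge\epsilon(s)$, and follows from (3a) otherwise. The bound applies either to $t=r$ or to at least $\epsilon(s)^{-a}$ terms of $\sigma$. Therefore

$$\epsilon(s)^c\le K^c\epsilon(r)^c+K^{c+a}\sigma .$$

For the other direction, let $J=\{t:r<t\le\min(s,r+\epsilon(r)^{-a})\}$. Call $r$ *exceptional* if $\epsilon(t)<\epsilon(r)/K^2$ for some $t\in J$. Either $s\in J$ or $|J|\ge\epsilon(r)^{-a}/2$. So an entry that is not exceptional satisfies

$$\epsilon(r)^c\le K^{2c}\epsilon(s)^c+2K^{2(c+a)}\sigma .$$

If $r$ is exceptional, (3b) shows that every later entry $r'$ has $\epsilon(r')<\epsilon(r)/K$. The exceptional entries thus have total weight at most $\sup_t\epsilon(t)^c/(1-K^{-c})$. Summing over the pairs proves (5). ∎

Take $\chi(t)=1\{x(t)\in A\}$, and define the order of a sum, as in [1], through the exponents for which it diverges. Then (5) says that the two directions across the cut have the same order, unless both orders are at most the order of $A$ minus $a$.

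## 3 REDUCTION OF THE BALANCE EQUATIONS TO THE WELLS

**Definition 3.1.** *(Depths.)* Put $X_0=X$ and $V^0=V$. While $X_k\ne M$, choose $z\in X_k\setminus M$ for which

$$\min_{j\in X_k\setminus\{z\}}V^k_{zj}$$

is least, breaking ties in any fixed way. Call this minimum the *depth* $\Delta(z)$. Put $X_{k+1}=X_k\setminus\{z\}$ and, for distinct $i,j\in X_{k+1}$,

$$V^{k+1}_{ij}=\min\{V^k_{ij},\;V^k_{iz}+V^k_{zj}-\Delta(z)\}.\tag{6}$$

Let $d^*$ be the largest depth. Let $d^{**}$ be the largest depth strictly below $d^*$, or $0$ if there is none.

The recursion preserves reachability of $M$, so depths are finite. By the choice of $z$,

$$V^k_{ij}\ge\Delta(z)\qquad\text{for all } i\in X_k\setminus M,\ j\in X_k\setminus\{i\}.\tag{7}$$

The same bound then holds for $V^{k+1}$, so states are removed in order of nondecreasing depth.

If $d^*=0$, every state is joined to $M$ by transitions of cost zero, and $M$ is reached under any schedule. After the next lemma we assume $d^*>0$.

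**Lemma 3.2.** *(Depths in simulated annealing.) For simulated annealing on a connected graph with symmetric neighborhoods, $d^*$ is the depth used in [1]. That is, it is the least $D$ such that every state $z$ has a path to $M$ on which $W\le W_z+D$.*

*Proof:* Put $H^k_{ij}=W_i+V^k_{ij}$, so that $H^0_{ij}=\max(W_i,W_j)$ on edges. Let $z$ be removed at stage $k$, and let $V^k_{zq}=\Delta(z)$. Then

$$H^{k+1}_{ij}=\min\{H^k_{ij},\;H^k_{iz}+H^k_{zj}-H^k_{zq}\},$$

so every $H^k$ is symmetric.

Define the height of a path at stage $k$ as the largest $H^k$ on its edges. The second term of the minimum is at least $\max(H^k_{iz},H^k_{zj})$. Conversely, a passage $i,z,j$ can be replaced at stage $k+1$ by $i,q,j$, with repetitions omitted, without increasing its height. Hence the least height between two remaining states never changes.

It follows that $W_z+\Delta(z)$ is the least height of an original path from $z$ to $X_{k+1}\supseteq M$, and that this height is attained by a path to $q$. In particular $d^*\le D$.

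Next, $W_q\le W_z$. This is clear if $q\in M$. Otherwise (7) gives $\Delta(z)\le V^k_{qz}=\Delta(z)+W_z-W_q$. Passing from $z$ to $q$ and repeating, we reach $M$ at height at most $W_z+d^*$. So $D\le d^*$. ∎

**Example 3.3.** *(A staircase.)* Let $0<b<f$ and $N\ge2$. On the path $w_1,s_1,\dots,w_N,s_N,m$, put

$$W(w_k)=(k-1)(f-b),\qquad W(s_k)=W(w_k)+f,\qquad W(m)=-1.$$

The $s_k$ have depth 0. After their removal, each step toward $m$ costs $f$, and each step from $w_{k+1}$ to $w_k$ costs $b$. Thus $w_2,\dots,w_N$ have depth $d^{**}=b$, and $w_1$ has depth $d^*=f+(N-1)(f-b)$.

From now on, *$a\in(0,d^*)$ is not a depth*. Stop the recursion when all states of depth less than $a$ have been removed. Let $B$ be the remaining set and $U$ its cost matrix. The states of $B\setminus M$ are called *wells*. By (7), $U_{ij}>a$ for every well $i$.

Let $y(t)$ be the last state of $B$ visited up to time $t$. Before the first visit to $B$, let $y(t)$ be an arbitrary fixed well. For a well $i$ and $j\in B\setminus\{i\}$, put

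$$S_i(c)=\sum\epsilon(t)^c\,1\{y(t)=i\},\qquad N_{ij}(c)=\sum\epsilon(t)^c\,1\{y(t)=i,\ y(t+1)=j\}.$$

**Theorem 3.4.** *(Jumps between wells.) For an admissible process, every well $i$, every $j\in B\setminus\{i\}$ and every $c\ge0$,*

$$N_{ij}(c)\asymp S_i(c+U_{ij}).\tag{8}$$

*Proof:* Fix $i$, and put

$$T_p(c)=\sum\epsilon(t)^c\,1\{x(t)=p,\ y(t)=i\},\qquad T_A=\sum_{p\in A}T_p .$$

Note that $T_p=0$ for $p\in B\setminus\{i\}$. For disjoint $A,A'\subseteq X_k$, put

$$F^k(A,A';c)=\sum_{p\in A,\,q\in A'}T_p(c+V^k_{pq}).$$

We prove the following by induction on $k$, for all $c\ge0$, until $X_k=B$:

$$F^k(A,X_k\setminus A;c)+T_A(c+a)\asymp F^k(X_k\setminus A,A;c)+T_A(c+a)\quad\text{for }A\subseteq X_k\setminus B,\tag{9}$$

$$N_{ij}(c)\asymp F^k(X_k\setminus\{j\},\{j\};c)\quad\text{for } j\in B\setminus\{i\}.\tag{10}$$

For $k=0$, relation (10) follows from (1) and Lemma 2.1. For (9), apply Theorem 2.2 to $\chi(t)=1\{x(t)\in A,\ y(t)=i\}$. A move into or within $A$ leaves $y$ unchanged. So the entries and exits of $\chi$ are the moves into and out of $A$ made while $y(t)=i$. Lemma 2.1 and (1) now turn (5) into (9).

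Suppose (9) and (10) hold at stage $k$, and let $z$ be removed, with depth $\Delta<a$. Apply (9) to $\{z\}$ and absorb $T_z(c+a)$. This gives

$$T_z(c+\Delta)\asymp\sum_{p\in X_{k+1}}T_p(c+V^k_{pz})\qquad\text{for all }c\ge0.\tag{11}$$

Substitute (11), with $c+V^k_{zj}-\Delta$ in place of $c$, into (10). Since $T_j=0$, we obtain (10) at stage $k+1$.

To advance (9), fix a nonempty $A\subseteq X_{k+1}\setminus B$ and let $\bar A=X_{k+1}\setminus A$. Define

$$g=\min_{q\in A}V^k_{zq}-\Delta,\qquad \alpha(h)=\sum_{p\in A}T_p(c+V^k_{pz}+h),$$

and define $\bar g$ and $\bar\alpha(h)$ in the same way from $\bar A$. Then $\min(g,\bar g)=0$. Put

$$O=F^k(A,\bar A;c)+\alpha(\bar g),\qquad I=F^k(\bar A,A;c)+\bar\alpha(g),\qquad R=T_A(c+a).$$

By (6), we must show that $O+R\asymp I+R$.

By (11), $T_z(c+\Delta+h)\asymp\alpha(h)+\bar\alpha(h)$ for $h\ge0$. By (7), $\alpha(a-\Delta)\le R$. Hence (9) at stage $k$, for $A$ and for $A\cup\{z\}$ respectively, reads

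$$F^k(A,\bar A;c)+\alpha(0)+R\asymp I+\alpha(g)+R,\tag{12}$$

$$O+\bar\alpha(\bar g)+\bar\alpha(a-\Delta)+R\asymp F^k(\bar A,A;c)+\bar\alpha(0)+R.\tag{13}$$

There are three cases.

(i) If $\bar g=0<g$, the left side of (12) is $O+R$, and $\alpha(g)$ is absorbed.

(ii) If $g=0<\bar g$, the right side of (13) is $I+R$, and $\bar\alpha(\bar g)+\bar\alpha(a-\Delta)$ is absorbed.

(iii) If $g=\bar g=0$, then (12) gives $I\preceq O+R$ and (13) gives $O\preceq I+R$.

This completes the induction. At the last stage, (10) says that $N_{ij}(c)\asymp T_i(c+U_{ij})$.

Finally, let $u\ge a$. Since $T_p=0$ on $M$, relations (11) and (7) give $T_z(u)\preceq T_{X_{k+1}}(u)$ for each removed state $z$. Therefore $S_i(u)=T_X(u)\asymp T_i(u)$. Taking $u=c+U_{ij}$ proves (8). ∎

**Remark 3.5.** The proof uses (1) only at times when $y(t)=i$. It uses B1 only through (5), and only for sojourns outside $B$. We will use these facts for modified processes.

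## 4 NECESSARY AND SUFFICIENT CONDITIONS FOR HITTING THE TARGET UNDER FEEDBACK

**Definition 4.1.** *(Traps and the two exponents.)* For a nonempty set $Z$ of wells and $i\in Z$, put

$$e_Z(i)=a+\min\sum_{l=1}^{p}(U_{i_{l-1}i_l}-a),$$

where the minimum is over paths $i=i_0,\dots,i_{p-1}\in Z$, $i_p\in B\setminus Z$. Draw an arc from $i\in Z$ to $j\in Z$ if $U_{ij}<e_Z(i)$. Call $Z$ a *trap* if this digraph is strongly connected; in particular, singletons are traps. Define

$$d^+(a)=\max_{Z\text{ a trap}}\ \max_{i\in Z}e_Z(i),\qquad d^-(a)=\max_{\emptyset\ne Z\subseteq B\setminus M}\ \min_{i\in Z,\ j\in B\setminus Z}U_{ij}.$$

All these numbers are finite and exceed $a$. From the definition,

$$e_Z(i)\le U_{ij}\ \text{ for } j\in B\setminus Z,\qquad e_Z(i)\le U_{ij}-a+e_Z(j)\ \text{ for } j\in Z\setminus\{i\}.\tag{14}$$

Paths of several steps appear because the process may make several jumps before the schedule has time to respond.

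**Lemma 4.2.** *(Sufficient condition.) Consider an admissible process. Almost surely on the event that $M$ is never visited, the wells occupied by $y$ at infinitely many times form a trap, and $\sum_t\epsilon(t)^{d^+(a)}<\infty$.*

*Proof:* Let $i\ne j$ be wells and let $u\ge a$. Apply Theorem 2.2 to $\chi(t)=1\{y(t)=j\}$, and use (8) together with $U_{jk}>a$:

$$S_i(u-a+U_{ij})\asymp N_{ij}(u-a)\preceq\sum_kN_{jk}(u-a)+S_j(u)\preceq S_j(u).\tag{15}$$

Suppose $M$ is never visited, and let $Z$ be the set of wells occupied infinitely often. For $i\in Z$, apply (15) along a path attaining $e_Z(i)$. This gives

$$S_i(e_Z(i))\preceq S_{i_{p-1}}(U_{i_{p-1}i_p})\asymp N_{i_{p-1}i_p}(0).$$

The right side is bounded, because $i_p\notin Z$.

If the jump from $i$ to $j$ occurs infinitely often, then $S_i(U_{ij})$ is unbounded by (8), and so $U_{ij}<e_Z(i)$. The jumps that occur infinitely often form a strongly connected digraph on $Z$. Thus $Z$ is a trap.

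Consequently $e_Z(i)\le d^+(a)$, and $S_i(d^+(a))$ is bounded for each $i\in Z$. Since $y(t)\in Z$ for all large $t$, the series converges. ∎

**Lemma 4.3.** *(Necessary condition.) There are a well $o$ and a number $\delta>0$, depending only on $V,M,\Lambda,a,K$, with the following property. Every admissible process with $x(0)=o$ and $\sum_t\epsilon(t)^{d^-(a)}\le\delta$ almost surely avoids $M$ forever with probability at least $\delta$.*

*Proof:* Write $d=d^-(a)$. Choose $Z$ attaining the maximum that defines $d$, and choose $o\in Z$. Suppose no $\delta$ works. Then for each $k\ge1$ there is an admissible process, called run $k$, that starts at $o$, satisfies $\sum\epsilon(t)^d\le4^{-k}$, and visits $M$ with probability greater than $1-4^{-k}$.

Take the runs independent and concatenate them, starting run $k+1$ one step after run $k$ first visits $M$. The filtration records the completed runs and the past of the current run. With probability at least $2/3$ all runs end, and then $y$ leaves $Z$ infinitely often.

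The concatenated process satisfies (1) whenever $y(t)$ is a well. It has $\sum\epsilon(t)^d<\infty$, so B2 holds.

Assumption B1 may fail across the joins. However, each sojourn outside $B$, together with its entry time, lies within one run. The two inequalities in the proof of Theorem 2.2 therefore still apply to these sojourns. For $c>0$, the exceptional entries of run $k$ have total weight at most $4^{-kc/d}/(1-K^{-c})$, which is summable in $k$. So (5) holds for sojourns outside $B$, and (8) holds by Remark 3.5.

For $i\in Z$ and $j\in B\setminus Z$ we have $U_{ij}\ge d$. Hence $N_{ij}(0)\preceq S_i(d)$ is bounded, and almost surely $y$ leaves $Z$ only finitely often. This is a contradiction. ∎

A single construction shows that neither exponent can be improved. Fix a nonempty set $Z$ of wells, numbers $0<u_i<v_i$ for $i\in Z$, and a large number $L$. Write $S_i(u;t)$ for the sum $S_i(u)$ over times before $t$.

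The *thermostat* is the following rule. It starts with $\epsilon(0)=1/L$. At time $t$ it *heats* if

$$y(t)=i\in Z\qquad\text{and}\qquad\epsilon(t)^{v_i-u_i}\le\big(L+S_i(u_i;t)\big)^{-2},$$

and otherwise it *cools*. Heating subtracts the number $\kappa$ of (4) from $\epsilon^{-a}$, and cooling adds it.

We take $L$ so large that heating requires $\epsilon^{-a}\ge2$. Then $\epsilon\le1$ always, and consecutive values of $\epsilon$ differ by a factor of at most $2^{1/a}$. Let $\mathcal H$ be the set of heating times.

**Lemma 4.4.** *(Properties of the thermostat.) Along every sequence of states, the thermostat satisfies B1 and B2, and*

$$\sum_{t\in\mathcal H,\ y(t)=i}\epsilon(t)^{v_i}\le\frac1{L-1}\qquad\text{for }i\in Z.\tag{16}$$

*For $u>a$ there is a constant $C=C(u,a,K)$ such that every time interval $J$, with first element $t_0$, satisfies*

$$\sum_{t\in J}\epsilon(t)^u\le C\Big(\epsilon(t_0)^{u-a}+\sum_{t\in J\cap\mathcal H}\epsilon(t)^u\Big).\tag{17}$$

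*Moreover, suppose (1) holds whenever $y(t)\in Z$. Then almost surely $S_i(u_i)$ is unbounded for every $i\in Z$ that $y$ occupies infinitely often.*

*Proof:* Each term in (16) is at most $\epsilon(t)^{u_i}(L+S_i(u_i;t))^{-2}$. The increments of $S_i$ are at most 1, so the sum is at most $\int_0^\infty(L-1+s)^{-2}ds$. This proves (16).

The quantity $\epsilon^{-a}$ moves on a lattice of spacing $\kappa$. Across any given lattice edge, heating and cooling steps alternate. Thus each cooling step in $J$ can be matched with a preceding heating step in $J$ of comparable weight, apart from at most one step from each level $\epsilon(t_0)^{-a}+l\kappa$, $l\ge0$. Now (17) follows from

$$\sum_{l\ge0}(\eta^{-a}+l\kappa)^{-u/a}\le C\eta^{u-a},\qquad0<\eta\le1.\tag{18}$$

Assumption B1 holds by (4). Assumption B2 holds because (16) and (17) make $\sum\epsilon(t)^u$ finite for large $u$.

Suppose that $i\in Z$ is occupied infinitely often and that $S_i(u_i)$ is bounded. By B2, the thermostat eventually heats at every time with $y(t)=i$. It cannot heat forever, so $y$ leaves $i$ infinitely often.

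Put $b=\min_jU_{ij}>a$. By (18), a sojourn of $y$ in $i$ that consists of heating steps up to a time $t_1$ contributes at most $C\epsilon(t_1)^{b-a}$ to $S_i(b)$. Hence, by (8) and Remark 3.5,

$$S_i(b)\preceq\sum_jN_{ij}(b-a)\asymp S_i(2b-a).$$

The right side is absorbed, so $S_i(b)$ is bounded. By (8), $y$ then leaves $i$ only finitely often, a contradiction. ∎

**Lemma 4.5.** *(The necessary condition is exact.) Let $d>d^-(a)$ and $\delta>0$. There is an admissible rule that has $\sum_t\epsilon(t)^d\le\delta$ on every path and visits $M$ almost surely from every initial state.*

*Proof:* Use the thermostat on the set of all wells, with $u_i=d^-(a)$ and $v_i=d$. By (16) and (17),

$$\sum_t\epsilon(t)^d\le C\Big(L^{a-d}+\frac{|X|}{L-1}\Big),$$

which is at most $\delta$ for large $L$.

Suppose $M$ is never visited, and let $Z'$ be the set of wells occupied infinitely often. By the definition of $d^-(a)$, there are $i\in Z'$ and $j\in B\setminus Z'$ with $U_{ij}\le d^-(a)$. By Lemma 4.4 and (8), outside a null set the jump from $i$ to $j$ occurs infinitely often. This contradicts the choice of $Z'$. ∎

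**Lemma 4.6.** *(The sufficient condition is exact.) Let $0<d<d^+(a)$. There are an admissible rule and an initial state for which $\sum_t\epsilon(t)^d=\infty$ almost surely, and yet $M$ is avoided forever with positive probability.*

*Proof:* Choose a trap $Z$ and $i^*\in Z$ with $e_Z(i^*)=d^+(a)$. Put $v_i=e_Z(i)$. Choose $u_i\in(0,v_i)$ at least as large as every $U_{ij}$ that is less than $v_i$, and with $u_{i^*}\ge d$.

Run this thermostat on a *reflected* process started in $Z$: whenever $y$ jumps from $i\in Z$ to $B\setminus Z$, the next state is $i$. By Remark 3.5, (8) holds for $i\in Z$.

Some well of $Z$ is occupied infinitely often. By Lemma 4.4 and (8), every arc of the trap that starts at such a well is traversed infinitely often. By strong connectivity, $i^*$ is occupied infinitely often. Lemma 4.4 then gives $\sum\epsilon(t)^d=\infty$ almost surely.

We next show that there are only finitely many reflections. Let $j\in Z$ and $u\ge v_j$. Apply (17) to each sojourn of $y$ in $j$. The heating terms have bounded total by (16). Apart from an initial sojourn, each sojourn follows either a jump from another well of $Z$, or a reflected jump from $j$. Therefore

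$$S_j(u)\preceq\sum_{i\in Z\setminus\{j\}}N_{ij}(u-a)+\sum_{k\in B\setminus Z}N_{jk}(u-a).$$

Use (8) on both sums. The second is absorbed, since $U_{jk}>a$. This leaves

$$S_j(u)\preceq\sum_{i\in Z\setminus\{j\}}S_i(u+U_{ij}-a).\tag{19}$$

By (14), the exponent of $S_i$ on the right is at least $v_i$, so (19) can be iterated. Each iteration raises the exponents by at least a fixed positive amount. After finitely many iterations,

$$\sum_{j\in Z}S_j(v_j)\preceq\sum_{j\in Z}S_j(v_j+1).$$

The right side is absorbed, so every $S_j(v_j)$ is bounded. By (14) and (8), almost surely only finitely many reflections occur.

Hence there are a time $t_0$ and a history up to $t_0$, of positive probability, given which $y(t)\in Z$ for all $t\ge t_0$ with positive probability. Start the original process at the last state of this history, and let the thermostat continue from that history. The original and reflected processes agree until $y$ leaves $Z$. So $M$ is avoided with positive probability, and the series diverges almost surely on the event that $y$ stays in $Z$.

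If $y$ does leave $Z$, continue from the current value of $\epsilon$ with a nonincreasing sequence that tends to zero and has $\sum\epsilon(t)^d=\infty$. This preserves B1 and B2. ∎

We can now state the main result.

**Theorem 4.7.** *(Exact exponents for hitting the target.) Let $a\in(0,d^*)$ not be a depth. Let $K>1$ and $d>0$, and let admissibility mean (1), B1 and B2.*

*(i) If $d\ge d^+(a)$, every admissible process visits $M$ almost surely on the event $\{\sum_t\epsilon(t)^d=\infty\}$. If $d<d^+(a)$, there are an admissible rule and an initial state for which this event has probability one and $M$ is avoided with positive probability.*

*(ii) If $d\le d^-(a)$, there are a state $o$ and $\delta>0$ such that every admissible process started at $o$, with $\sum_t\epsilon(t)^d\le\delta$ almost surely, avoids $M$ with probability at least $\delta$. If $d>d^-(a)$, then for every $\delta>0$ some admissible rule has $\sum_t\epsilon(t)^d\le\delta$ on every path and visits $M$ almost surely from every state.*

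*(iii) On these values of $a$, the function $d^+$ is nonincreasing and $d^-$ is nondecreasing. Both equal $d^*$ when $a>d^{**}$. In particular, $d^-(a)\le d^*\le d^+(a)$.*

*Proof:* Since $\epsilon\le1$, part (i) follows from Lemmas 4.2 and 4.6, and part (ii) from Lemmas 4.3 and 4.5. The monotonicity in (iii) follows from (i) and (ii), because the admissible class shrinks as $a$ grows.

Let $a>d^{**}$. Every well then has depth $d^*$, and $U_{ij}\ge d^*$ for every well $i$. We claim that every nonempty set $Z$ of wells has an outgoing transition of cost exactly $d^*$.

Suppose instead that all its outgoing costs exceed $d^*$. This remains true as recursion (6) is continued. Indeed, in a passage $i,z,j$ from $Z$ to its complement, one step leaves $Z$, and the other costs at least $d^*=\Delta(z)$. The last state of $Z$ to be removed would then have depth greater than $d^*$, which is impossible.

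The claim gives $d^-(a)=d^*$. It also shows that every $Z$ contains a state $i$ with $e_Z(i)=d^*$. No arc of Definition 4.1 starts at such a state. So the only traps are singletons, and $d^+(a)=d^*$. ∎

**Corollary 4.8.** *(Simulated annealing with feedback and reheating.) Consider simulated annealing on a connected graph with symmetric neighborhoods and depth $d^*>0$. Let the schedule be adapted, and let it satisfy B2 and also B1 for some $a>d^{**}$.*

*(i) A minimizer is hit almost surely on the event that (2) holds.*

*(ii) There is an initial state from which all minimizers are avoided with positive probability, provided the tails $\sum_{s\ge t}\epsilon(s)^{d^*}$ are almost surely bounded by a deterministic sequence tending to zero.*

*In particular, for a deterministic schedule of this kind, a minimizer is hit almost surely from every initial state if and only if (2) holds.*

*Proof:* Decrease $a$ if necessary, so that $d^{**}<a<d^*$. Part (i) follows from Theorem 4.7 and Lemma 3.2.

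For (ii), take $o$ and $\delta$ from Lemma 4.3. Since $o$ has positive depth, none of its neighbors is a minimizer. With positive probability, the process alternates between $o$ and one neighbor until an even time at which the tail bound is at most $\delta$. Apply Lemma 4.3 from that time, conditionally on this event. ∎

Almost monotone schedules satisfy B1 for every $a$. Together with the trivial case $d^*=0$, Corollary 4.8 therefore contains Theorem 4.6 of [1].

**Example 4.9.** Return to the staircase of Example 3.3, with $a<b$. All the $w_k$ are wells. Every nonempty set of wells has an outgoing cost at most $f$, and $\{w_1\}$ has none smaller.

For the set $Z$ of all wells, $e_Z(w_k)=f+(N-k)(f-a)$. All steps between adjacent wells are arcs, so $Z$ is a trap. Since $e_Z(i)$ can only decrease when $Z$ shrinks,

$$d^-(a)=f\ <\ d^*=f+(N-1)(f-b)\ <\ d^+(a)=f+(N-1)(f-a).$$

Thus both halves of criterion (2) fail for some admissible rules whenever $a<d^{**}$, and the threshold in Corollary 4.8 cannot be lowered in general. Moreover, $d^-(a)$ does not grow with the length of the staircase, although $d^*$ does.

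**Remark 4.10.** *(Scope.)* The uniform bound on the series in Theorem 4.7(ii) cannot be replaced by almost sure convergence. A rule could cool very slowly until it reaches $M$, and geometrically afterwards.

The thermostats use knowledge of the wells. They establish exactness and are not proposed as practical algorithms. Exactness refers to the class of feedback schedules, and is not claimed for the deterministic subclass.

When $a<d^*$ is itself a depth, we obtain only the bounds supplied by neighboring values of $a$.

## 5 REFERENCES

1. Connors, D. P. & Kumar, P. R. (1988). Balance of recurrence order in time-inhomogeneous Markov chains with application to simulated annealing. *Probability in the Engineering and Informational Sciences* 2:157–184.

2. Kirkpatrick, S., Gelatt, C. D., Jr., & Vecchi, M. P. (1983). Optimization by simulated annealing. *Science* 220:671–680.

3. Hajek, B. (1988). Cooling schedules for optimal annealing. *Mathematics of Operations Research* 13:311–329.

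4. Tsitsiklis, J. N. (1989). Markov chains with rare transitions and simulated annealing. *Mathematics of Operations Research* 14:70–90.

5. Trouvé, A. (1996). Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms. *Annales de l'Institut Henri Poincaré B* 32:299–348.

6. Connors, D. P. & Kumar, P. R. (1989). Simulated annealing type Markov chains and their order balance equations. *SIAM Journal on Control and Optimization* 27:1440–1461.

7. Borkar, V. S. (1992). Pathwise recurrence orders and simulated annealing. *Journal of Applied Probability* 29:472–476.

8. Niemiro, W. & Pokarowski, P. (1995). Tail events of some nonhomogeneous Markov chains. *Annals of Applied Probability* 5:261–293.

9. Chiang, T.-S. & Chow, Y. (1989). A limit theorem for a class of inhomogeneous Markov processes. *Annals of Probability* 17:1483–1502.

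10. Miclo, L. (1996). Sur les problèmes de sortie discrets inhomogènes. *Annals of Applied Probability* 6:1112–1156.

11. Benaïm, M., Bravo, M., & Faure, M. (2026). On the occupation measure of evolution models with vanishing mutations. arXiv:2602.06829.

12. Kolonko, M. & Tran, M. T. (1997). Convergence of simulated annealing with feedback temperature schedules. *Probability in the Engineering and Informational Sciences* 11:279–304.

13. Grassmann, W. K., Taksar, M. I., & Heyman, D. P. (1985). Regenerative analysis and steady state distributions for Markov chains. *Operations Research* 33:1107–1116.

14. Freidlin, M. I. & Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems.* New York: Springer.

15. de Alfaro, L. (1997). *Formal Verification of Probabilistic Systems.* Ph.D. thesis, Stanford University.

16. Freedman, D. (1973). Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability* 1:910–925.
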